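# Structural Causal Bandits: What Does It Cost to Intervene in the Wrong Place?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a structural causal bandit, the causal diagram can show that one intervention set is always at least as good as another. We ask how much worse it can be otherwise. For nonnegative rewards and variables with at most $d$ values, we study the largest ratio between the best mean rewards of two intervention sets. When this ratio is finite, its exponent $\kappa$ in $d$ is governed by the cycles of an auxiliary graph in which some causal edges can be traversed backward. Cutting these cycles gives an upper bound, and packing them gives a lower bound. For every diagram, this determines $\kappa$ within a factor $O(\log\kappa\log\log\kappa)$, in polynomial time. For the strategy of intervening on all variables at once, we obtain the exact loss. No computable formula is exact in general: the guessing number of every digraph occurs, up to an explicit shift, as the exponent between two possibly-optimal minimal intervention sets, and it is undecidable whether the cut bound has the right exponent.

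## 1 Introduction

The arms of a causal bandit are interventions on a single system, so their rewards are related [Bareinboim et al., 2015, Lattimore et al., 2016]. Lee and Bareinboim [2018] studied the relation $\mu_{\mathbf w^*}\le\mu_{\mathbf z^*}$, which says that the best intervention on $\mathbf Z$ is as good as the best intervention on $\mathbf W$. They used it to characterize the possibly-optimal minimal intervention sets (POMISs). They also showed that, under confounding, intervening on every variable ("All-at-once") can be suboptimal. Their theory identifies where a loss is possible but does not measure it.

We ask for the smallest $C$ such that $\mu_{\mathbf w^*}\le C\mu_{\mathbf z^*}$ in every model of the diagram. The classical tool is the inequality $P(y,\mathbf z\mid do(\mathbf w))\le P(y\mid do(\mathbf w,\mathbf z))$ [Manski, 1990, Kang and Tian, 2006]. It gives $C\le d^{|\mathbf Z\setminus\mathbf W|}$ whenever $C$ is finite. Zhang and Bareinboim [2017] brought bounds of this kind to bandits, and Park and Lee [2025] added dominance bounds between action spaces, which hold with $C=1$. In a separate line of work, Evans [2012] and Finkelstein et al. [2021] constrained observational distributions by fixing the values of bottleneck variables.

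To see why the question is delicate, consider the following diagram, with $k\ge2$:

$$Z_1,\dots,Z_k,A\;\to\;B\;\to\;Y,\qquad Z_i\leftrightarrow Y\ \ (1\le i\le k),\qquad A\leftrightarrow Y. \tag{1}$$

Both $\emptyset$ and $\mathbf Z=\{Z_1,\dots,Z_k\}$ are POMISs, and the classical bound is $\mu_\emptyset\le d^k\mu_{\mathbf z^*}$. Since $\mathbf Z$ reaches the reward only through $B$, one might expect the true factor to be $d$.

It is about $d^2$. Let $Z_1,Z_2,A$ copy their confounders $U_1,U_2,U_A$, which are uniform on $d-1$, $d$ and $d$ values. Let $B$ copy $Z_1$ if $Z_2=A$, and output an error symbol otherwise. Let $Y$ indicate that $B=U_1$ and $U_A=U_2$. Then $\mu_\emptyset=1/d$, whereas $\mu_{\mathbf z^*}=1/(d^2(d-1))$. On the event that the reward is paid, $Z_2$ has been sent to $Y$ *backward* along $A\to B$.

Our contributions are as follows. (1) We introduce a *feedback graph* that accounts for all such routes. Its cuts and packings determine the exponent of $C$ up to logarithmic factors, for every diagram and every pair of intervention sets. (2) We determine the worst-case loss of All-at-once exactly. (3) We embed every guessing game in a comparison between two POMISs, which rules out a decidable exact criterion.

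**Big picture.** The results connect causal bandits to network coding. Riis [2007] introduced guessing numbers of digraphs, which lie between cycle packings and feedback vertex sets. Chaudhry et al. [2011] used cycle packings to approximate the savings in index coding. We follow that pattern; our work is to find the relevant cycles in an acyclic causal model and to prove both bounds for them. Two other ideas are borrowed. A signal with $r$ values multiplies an optimal nonnegative gain by at most $r$ [Alvim et al., 2012], which is the principle behind the upper bound for All-at-once. Conditioning on success is a known way to simulate a backward signal [Lloyd et al., 2011].

### Preliminaries: notation and structural causal models

Let $G$ be an acyclic causal diagram on $n$ variables $\mathbf V$, including the reward $Y$. A structural causal model (SCM) conforming to $G$ assigns $v\leftarrow f_V(\mathbf{pa}_V,\mathbf u^V)$. Exogenous variables are mutually independent, and two mechanisms may share one only if their variables are joined by a bidirected edge. A mechanism may ignore arguments. We write $D(\mathbf X)$ for the domain of $\mathbf X$, and $pa(\mathbf X)$ for the set of parents of its members.

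Each $\mathbf X\subseteq\mathbf V\setminus\{Y\}$ has arms $\mathbf x\in D(\mathbf X)$ with means $\mu_{\mathbf x}=\mathbb E[Y\mid do(\mathbf x)]$. The largest of these means is $\mu_{\mathbf x^*}$, and $\mu^*$ is the largest over all $\mathbf X$. For $d\ge2$, an SCM is *$d$-valued* if $|D(V)|\le d$ for all $V\ne Y$, the reward is nonnegative, and all means are finite.

We recall the criterion of Lee and Bareinboim [2018, Thm. 6]. Remove the directed and bidirected edges into $\mathbf X$, keep $Y$ and its ancestors, and close $\{Y\}$ under children and bidirected neighbors. The resulting set $\mathbf T$ is the *territory*, and $\mathbf X$ is a POMIS if and only if $pa(\mathbf T)\setminus\mathbf T=\mathbf X$.

Logarithms inside $O(\cdot)$ are taken to be at least 1. All proofs are in the appendices.

## 2 The price of an intervention set

**Definition 1 (Price).** The *price* $\rho_d(\mathbf W,\mathbf Z)$ is the least $C$ such that $\mu_{\mathbf w^*}\le C\mu_{\mathbf z^*}$ in every $d$-valued SCM conforming to $G$. It is $\infty$ if there is no such $C$. The *price exponent* is $\kappa(\mathbf W,\mathbf Z)=\sup_{d\ge2}\log_d\rho_d(\mathbf W,\mathbf Z)$.

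Thus $\kappa$ is the least exponent for which $\mu_{\mathbf w^*}\le d^{\kappa}\mu_{\mathbf z^*}$ always holds. Constant rewards show that $\rho_d\ge1$, and the partial order of Lee and Bareinboim is the case $\kappa=0$.

**Definition 2 (Live Set).** The *live set* $\mathsf L(\mathbf X)$ consists of $Y$ and its ancestors in $G\setminus\mathbf X$.

Only live mechanisms affect $\mu_{\mathbf x}$. Every parent of a live variable is either live or in $\mathbf X$.

**Proposition 1 (Finiteness).** *If $\mathsf L(\mathbf Z)$ meets $\mathbf W$, then $\rho_d(\mathbf W,\mathbf Z)=\infty$. Otherwise $\mathsf L(\mathbf Z)\subseteq\mathsf L(\mathbf W)$ and the price is finite.*

From now on we consider the finite case, and write

$$\mathbf K=\mathsf L(\mathbf W),\qquad \mathbf L=\mathsf L(\mathbf Z),\qquad \mathbf N=\mathbf K\setminus\mathbf L .$$

The mechanisms of $\mathbf N$ are those that the agent gives up by playing $\mathbf Z$ instead of $\mathbf W$.

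## 3 Graphical characterization of the price

The mechanisms of $\mathbf N$ are valuable when they take information from $\mathbf L$ and return it to $\mathbf L$, where it can be compared with its source. Within $\mathbf L$, the comparison may use edges in either direction, since every live variable can report a failed test to $Y$.

**Definition 3 (Feedback Graph).** The digraph $\Gamma(\mathbf W,\mathbf Z)$ has a *mechanism node* $f_V$ for each $V\in\mathbf K$ and a *value node* $V$ for each $V\in\mathbf K\setminus\{Y\}$. Its arcs are:

1. $f_V\to V$ for each value node $V$, and $V\to f_{V'}$ for each edge $V\to V'$ within $\mathbf K$;
2. the reversal of each arc in item 1 whose endpoints both belong to variables of $\mathbf L$;
3. $f_V\to f_{V'}$ whenever $V\leftrightarrow V'$, with $V\in\mathbf L$ and $V'\in\mathbf K$.

**Definition 4 (Loops, Cuts and Packings).** A *loop* is a simple directed cycle of $\Gamma$ through a value node of $\mathbf N$. A *cut* is a set of value nodes meeting every loop, and $\tau$ is the minimum size of a cut. A *fractional packing* gives the loops nonnegative weights, with total weight at most 1 through each value node. Its maximum total weight is $\tau^*$.

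Mechanism nodes cannot be cut, because confounders have unrestricted domains. In diagram (1), with $\mathbf W=\emptyset$, every loop starts with $f_Y\to f_{Z_i}\to Z_i\to f_B$. It returns through either $B\to f_Y$ or $A\to f_A\to f_Y$. Hence $\tau=\tau^*=2$, and a minimum cut is $\{A,B\}$. Neither of the two intervention sets contains these variables.

**Proposition 2 (Cut Bound).** *If $\mathbf S$ is a cut, then $\mu_{\mathbf w^*}\le|D(\mathbf S)|\,\mu_{\mathbf z^*}$ in every $d$-valued SCM conforming to $G$.*

The proof fixes the value of $\mathbf S$ and normalizes each remaining piece of $\mathbf L$ separately. The normalizing constants multiply to at most $\mu_{\mathbf z^*}$, and what is left is a Bayesian network.

**Proposition 3 (Packing Bound).** *Let $C_1,\dots,C_m$ be loops, not necessarily distinct, and let $q_1,\dots,q_m$ be positive integers. If $\prod_{j:V\in C_j}q_j\le d-1$ for every value node $V$, then $\rho_d\ge\prod_jq_j$. This is witnessed by an SCM with a binary reward.*

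Together, these give our main result.

**Theorem 4.** *For every diagram, every pair of intervention sets with finite price, and every $d\ge2$,*

$$2^{-n}(d-1)^{\tau^*}\le\rho_d\le d^{\tau},\qquad\text{and hence}\qquad \tau^*\le\kappa\le\tau .$$

*Moreover, $\rho_d\ge\frac12d^{\tau^*/6}$ whenever $d\ge n$.*

The last statement shows that enormous domains are not needed. We will see in Sec. 4 that $\tau$ and $\tau^*$ always agree up to logarithmic factors. In the following cases the exponent is exactly $\tau$.

**Corollary 5.** *(a) If $\tau\ge1$, some $d$-valued SCM with a binary reward has $\mu_{\mathbf w^*}=1$ and $\mu_{\mathbf z^*}=1/d$. In particular, $\rho_d=d^\tau$ when $\tau\le1$.*

*(b) If $\mathbf L$ is connected by bidirected edges within $\mathbf L$, then $(d-1)^\tau\le\rho_d\le d^\tau$, so $\kappa=\tau$.*

We now return to All-at-once. Let $\nu$ be the maximum number of directed paths that start at bidirected neighbors of $Y$, end at $Y$, and share no other variable.

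**Theorem 6 (Price of All-at-once).** *Let $\mathbf Z=\mathbf V\setminus\{Y\}$. Every $d$-valued SCM conforming to $G$ satisfies $\mu^*\le d^{\nu}\mu_{\mathbf z^*}$. One of them has a binary reward, $\mu^*=1$ and $\mu_{\mathbf z^*}=d^{-\nu}$.*

For rewards in $[0,1]$, the worst-case regret per round of the best All-at-once arm is therefore exactly $1-d^{-\nu}$. Confounders that do not touch $Y$ can enlarge the territory and create new POMISs, but they never change this loss.

## 4 Algorithmic characterization of the price

Finding a cut is a subset feedback vertex set problem. We use the following result of Even et al. [1998], which builds on Seymour [1995]. Given a digraph with vertex weights at least 1 and a set of special vertices, one can find in polynomial time a vertex set of weight $O(t\log t\log\log t)$ that meets every cycle through a special vertex. Here $t$ is the optimum of the fractional relaxation.

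**Algorithm 1** Bounding the price of $\mathbf Z$ relative to $\mathbf W$

1. If $\mathsf L(\mathbf Z)$ meets $\mathbf W$, report an infinite price and stop.
2. Build $\Gamma$. If it has no loop, return $\emptyset$.
3. Give value nodes weight 1 and mechanism nodes weight $n$. Run the algorithm of Even et al., with the value nodes of $\mathbf N$ as the special vertices.
4. Return its output if that contains only value nodes. Otherwise return $\mathbf N$.

**Theorem 7 (Approximation).** *When the price is finite, Alg. 1 returns in polynomial time a cut $\mathbf S$ with*

$$\tau^*\le\kappa\le\tau\le|\mathbf S|=O(\tau^*\log\tau^*\log\log\tau^*).$$

An agent can use $\mathbf S$ during play. An upper confidence bound on $\mu_{\mathbf z^*}$, multiplied by $|D(\mathbf S)|$, is valid for every arm of $\mathbf W$, including arms that were never pulled.

Since POMISs have an exact graphical criterion, one may hope for an exact formula for $\kappa$. Guessing games are the obstacle. Let $\Lambda$ be a digraph on $[r]=\{1,\dots,r\}$. A *code* for $\Lambda$ is a subset of $[d]^r$ on which each coordinate is determined by the coordinates of its in-neighbors. Let $\mathrm{fix}_d(\Lambda)$ be the largest size of a code. Equivalently, it is the largest number of fixed points of a map $g:[d]^r\to[d]^r$ in which $g_i$ reads only the in-neighbors of $i$. The *guessing number* is $\mathrm{gn}(\Lambda)=\sup_{d\ge2}\log_d\mathrm{fix}_d(\Lambda)$ [Riis, 2007].

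Deleting a vertex with no out-neighbor does not change $\mathrm{fix}_d$, so we assume that $r\ge1$ and there is no such vertex. Define the diagram $G_\Lambda$ by the edges

- $Z_j\to B_i$ for each arc $j\to i$ of $\Lambda$;
- $Z_i\leftrightarrow B_i$, $\;P_i\to B_i$, $\;P_i\leftrightarrow Y$ and $A\to B_i\to Y$ for each $i\in[r]$;
- $P_0\to B_1$, $\;P_0\leftrightarrow Y$ and $A\leftrightarrow Y$.

Let $\mathbf Z=\{Z_1,\dots,Z_r,P_0,\dots,P_r\}$.

**Theorem 8 (Guessing Games).** *Both $\emptyset$ and $\mathbf Z$ are POMISs of $G_\Lambda$, and*

$$d(d-1)^r\,\mathrm{fix}_d(\Lambda)\le\rho_d(\emptyset,\mathbf Z)\le d^{r+1}\,\mathrm{fix}_d(\Lambda).$$

*Consequently $\kappa(\emptyset,\mathbf Z)=r+1+\mathrm{gn}(\Lambda)$.*

The loops that avoid the value nodes $A,B_1,\dots,B_r$ correspond exactly to the cycles of $\Lambda$. It follows that neither bound on $\kappa$ in Thm. 4 is always attained.

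- The pentagon with arcs in both directions has guessing number $5/2$ [Christofides and Markström, 2011]. Hence $\kappa=17/2<\tau$.
- The triangle with arcs in both directions has guessing number 2, attained by the code $z_1+z_2+z_3\equiv0 \pmod d$. Hence $\kappa=6$. Weight 1 on $A,B_1,B_2,B_3$ and weight $1/2$ on each $Z_i$ give every loop weight at least 1, so $\tau^*\le11/2$.

**Corollary 9 (Undecidability).** *Given a diagram and two of its POMISs with finite price, it is undecidable whether $\kappa$ equals a given integer. It is also undecidable whether $\kappa=\tau$.*

## 5 Examples

We apply the results to the three tasks of Lee and Bareinboim [2018], all of which have $d=2$.

**Task 1:** There are no confounders, so $\nu=0$ and All-at-once contains an optimal arm.

**Task 2:** The diagram is $Z\to X\to Y$ with $X\leftrightarrow Y$, so $\nu=1$. All-at-once can always obtain half of the optimal reward. Their parametrization has ratio $0.773/0.507\approx1.52$, against a worst case of 2.

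**Task 3:** The edges are $S\to W\to Y$, $Z\to X\to Y$, $T\to X$, $T\to Y$, $W\leftrightarrow X$ and $Z\leftrightarrow Y$. The POMISs $\{S,T\}$, $\{T,W\}$ and $\{T,W,X\}$ have decreasing live sets. Each of the two steps has $\tau=1$, so its price is exactly 2. The two steps together also have price exactly 2, because the only loop for that pair passes through $Z$ and $X$. The classical bound is 4.

## 6 Conclusions

We measured how much reward an agent can lose by choosing one intervention set over another. Loops in the feedback graph determine the exponent of this loss up to logarithmic factors, and disjoint paths determine the loss of All-at-once exactly. In general, the exponent can be fractional, and its equality to a given integer is undecidable.

The general result concerns ratios, and the models witnessing Prop. 3 may have small mean rewards. Our lower bounds are also weaker for small domains. We leave open whether the price for binary variables has a comparable approximation on every diagram.

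# Supplementary Material

## Appendix A The price of an intervention set

**Proof of Proposition 1.** Suppose $\mathsf L(\mathbf Z)$ meets $\mathbf W$. Choose a directed path within $\mathsf L(\mathbf Z)$ from some $W\in\mathbf W$ to $Y$ that contains no other member of $\mathbf W$. Make all variables binary, set $f_W\equiv0$, and let each later variable on the path copy its predecessor. Then $\mu_{\mathbf w^*}=1$. The path avoids $\mathbf Z$, so $\mu_{\mathbf z^*}=0$.

Otherwise, every directed path to $Y$ in $G\setminus\mathbf Z$ avoids $\mathbf W$, which gives the inclusion. Finiteness follows from Prop. 2 with the cut $\mathbf N$. ∎

## Appendix B Graphical characterization of the price

**Proof of Proposition 2.** We write sums over exogenous variables; integrals replace them in the general case.

*Restriction to $\mathbf K$.* Substitute $\mathbf w^*$ into the mechanisms of $\mathbf K$. This gives an SCM on $\mathbf K$ with $\mathbb E[Y]=\mu_{\mathbf w^*}$, in which we work from now on. Fixing all of $\mathbf N$ in this SCM fixes every parent of $\mathbf L$ outside $\mathbf L$. These parents belong to $\mathbf Z$, so every such intervention has mean at most $\mu_{\mathbf z^*}$.

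*Blocks.* For now, let $\mathbf S$ be any set of value nodes. Take the nodes of $\Gamma$ that belong to variables of $\mathbf L$, delete those in $\mathbf S$, and call the connected components *blocks*. Arcs among these nodes come in opposite pairs, so each block is strongly connected.

If an exogenous variable enters several mechanisms of $\mathbf L$, they lie in one block, by item 3 of Def. 3. Assign each exogenous variable that enters a mechanism of $\mathbf L$ to the block of that mechanism. Let $\mathbf U_0$ collect the others. The *state* $\xi_\beta$ of a block $\beta$ consists of its exogenous values $\mathbf u_\beta$ and the values of its value nodes.

*Factorization.* Put $\phi_V=\mathbf 1[v=f_V(\mathbf{pa}_V,\mathbf u^V)]$ for $V\neq Y$, and $\phi_Y=f_Y(\mathbf{pa}_Y,\mathbf u^Y)$. Fix $\mathbf s\in D(\mathbf S)$. For $\mathbf x\in D(\mathbf N\setminus\mathbf S)$, define

$$\lambda_\beta(\xi_\beta\mid\mathbf x)=P(\mathbf u_\beta)\prod_{f_V\in\beta}\phi_V,\qquad c_\beta(\mathbf x)=\sum_{\xi_\beta}\lambda_\beta(\xi_\beta\mid\mathbf x).$$

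Every argument of these factors is supplied by $\xi_\beta$, $\mathbf s$ or $\mathbf x$. Only coordinates of $\mathbf x$ with an arc into $\beta$ are used.

Since $\lambda_\beta\ge0$, we can write $\lambda_\beta=c_\beta\pi_\beta$, where $\pi_\beta(\cdot\mid\mathbf x)$ is a probability distribution depending on those same coordinates. When $c_\beta(\mathbf x)=0$, we use a fixed distribution.

The structural equations have a unique solution for each exogenous value. Therefore

$$\prod_\beta c_\beta(\mathbf x)=\mathbb E\big[Y\,\mathbf 1[\mathbf S\cap\mathbf L\text{ agrees with }\mathbf s]\;\big|\;do(\mathbf x,\mathbf s_{\mathbf N})\big]\le\mu_{\mathbf z^*},$$

where $\mathbf s_{\mathbf N}$ is the part of $\mathbf s$ on $\mathbf N$. For the same reason,

$$\mathbb E\big[Y\,\mathbf 1[\mathbf S=\mathbf s]\big]=\sum_{\mathbf u_0}P(\mathbf u_0)\sum_{\mathbf x,\xi}\ \prod_\beta\lambda_\beta(\xi_\beta\mid\mathbf x)\prod_{V\in\mathbf N}\phi_V .$$

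Combine these two displays and drop the factors $\phi_V\le1$ for $V\in\mathbf N\cap\mathbf S$. This gives

$$\mathbb E\big[Y\,\mathbf 1[\mathbf S=\mathbf s]\big]\le\mu_{\mathbf z^*}\sum_{\mathbf u_0}P(\mathbf u_0)\,\Phi,\qquad
\Phi=\sum_{\mathbf x,\xi}\ \prod_\beta\pi_\beta(\xi_\beta\mid\mathbf x)\prod_{V\in\mathbf N\setminus\mathbf S}\phi_V. \tag{2}$$

*Acyclicity.* Now let $\mathbf S$ be a cut. Form a digraph $\Delta$ from $\Gamma\setminus\mathbf S$ by contracting each block, contracting each pair $\{f_V,V\}$ with $V\in\mathbf N\setminus\mathbf S$, and deleting the remaining mechanism nodes.

There are no arcs between distinct blocks, so a cycle of $\Delta$ would visit one of these pairs. Blocks are strongly connected, and a pair is entered at $f_V$ and left at $V$. The cycle would thus expand to a closed walk in $\Gamma\setminus\mathbf S$ through a value node of $\mathbf N$. That node would lie on a loop avoiding $\mathbf S$, which is impossible. Hence $\Delta$ is acyclic.

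For fixed $\mathbf s$ and $\mathbf u_0$, each factor of $\Phi$ is a conditional distribution of one vertex of $\Delta$ given its parents in $\Delta$. We have already seen this for $\pi_\beta$. For $\phi_V$, each uncut parent of $V$ gives an arc by item 1, and each exogenous argument assigned to a block gives an arc by item 3. Hence $\Phi=1$. Summing (2) over $\mathbf s$ completes the proof. ∎

In the constructions below, mechanisms of $\mathbf K$ ignore all variables outside $\mathbf K$. Every arm of $\mathbf W$ then has the mean obtained by letting $\mathbf K$ run without intervention.

**Proof of Proposition 3.** *Tokens.* A variable $V\in\mathbf K\setminus\{Y\}$ takes either an error value $\bot$ or a tuple of registers $V^j\in[q_j]$, one for each loop $C_j$ through its value node. The tuple may be empty. By hypothesis, this requires at most $d$ values.

Give each arc of $C_j$ a *token*. If the arc touches a value node $V$, its token is $V^j$. Otherwise the arc comes from a bidirected edge, and its token is a fresh confounder on that edge, uniform on $[q_j]$.

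*Mechanisms.* Each $V\in\mathbf L\setminus\{Y\}$ proposes independent uniform values for its registers, using private noise. For each $V\in\mathbf L$ and each $C_j$ through $f_V$, the mechanism tests whether the tokens on its incoming and outgoing arcs agree. It can read both, since each is its own proposed register, a parent's register, or one of its confounders.

If all its tests pass and no parent in $\mathbf K$ equals $\bot$, the variable outputs its proposal. Otherwise it outputs $\bot$. The reward outputs 1 and 0 in these two cases.

For $V\in\mathbf N$, a loop contains $f_V$ exactly when it contains $V$. The mechanism copies the token of the incoming arc into $V^j$, using a default value in $[q_j]$ if it must read a parent equal to $\bot$.

*The reward.* Call a run *ideal* if every variable of $\mathbf L\setminus\{Y\}$ outputs its proposal regardless of its tests. If all tests pass in the ideal run, it coincides with the actual run and $Y=1$. Otherwise, the first failed test in topological order also fails in the actual run. The error then travels to $Y$ along a directed path in $\mathbf L$, so $Y=0$. The same holds under $do(\mathbf z)$, unless a parent of $\mathbf L$ in $\mathbf N$ is set to $\bot$, in which case $Y=0$.

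In the ideal run, different indices $j$ use independent randomness. Call the proposed registers and the confounders *random tokens*, and let $a_j$ be their number on $C_j$. Every arc from $\mathbf L$ into $\mathbf N$ carries a random token, so $a_j\ge1$.

Without intervention, the variables of $\mathbf N$ copy their tokens. The tests on $C_j$ therefore pass exactly when all its random tokens agree, which has probability $q_j^{1-a_j}$.

Under $do(\mathbf z)$, consider the maximal stretches of $C_j$ made of nodes of $\mathbf L$. Each stretch is entered from a parent of $\mathbf L$ in $\mathbf N$. That parent belongs to $\mathbf Z$, so the entering token is fixed. The tests on the stretch pass exactly when all its random tokens, including the one on its exit arc, equal this fixed token. Each random token belongs to exactly one stretch, so the tests on $C_j$ pass with probability $q_j^{-a_j}$.

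Hence $\mu_{\mathbf w^*}=\prod_jq_j^{1-a_j}$ and $\mu_{\mathbf z^*}=\prod_jq_j^{-a_j}$. ∎

**Proof of Theorem 4.** The upper bound is Prop. 2. The lower bounds are trivial if $\tau^*=0$, so assume $\tau^*>0$.

The packing linear program has fewer than $n$ capacity constraints. It therefore has an optimal solution $y$ supported on fewer than $n$ loops. Apply Prop. 3 to these loops, with $q_C=\lfloor(d-1)^{y_C}\rfloor\ge\frac12(d-1)^{y_C}$. This gives $\rho_d\ge2^{-n}(d-1)^{\tau^*}$, and letting $d\to\infty$ gives $\kappa\ge\tau^*$.

For $d\ge n$, put $\ell=\lceil\log_2d\rceil$ and $m=\lfloor\ell\tau^*/6\rfloor$. Draw $m$ loops independently from the distribution $y/\tau^*$. A given value node lies on at least $\ell$ of them with probability at most

$$\binom m\ell(\tau^*)^{-\ell}\le\Big(\frac{em}{\ell\tau^*}\Big)^{\ell}\le(e/6)^\ell<2^{-\ell}\le1/n .$$

So in some outcome every value node lies on at most $\ell-1$ of the loops. Since $2^{\ell-1}\le d-1$, Prop. 3 applies with all $q_j=2$. It gives $\rho_d\ge2^m\ge\frac12d^{\tau^*/6}$. ∎

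**Proof of Corollary 5.** (a) A maximal stretch of a loop within $\mathbf N$ gives a directed path $N_1\to\dots\to N_k\to V'$, with $N_i\in\mathbf N$ and $V'\in\mathbf L$. It also gives $V\in\mathbf L$ with $V\leftrightarrow N_1$ or $V\to N_1$.

Work modulo $d$, and let $U$ be a uniform exogenous argument of $f_V$. Each variable of $\mathbf L\setminus\{Y\}$ selects one child in $\mathbf L$, which yields a tree directed toward $Y$. Each variable of $\mathbf L$ sums the variables that selected it. In addition, $V$ adds $U$ and $V'$ subtracts $N_k$. Variables other than $Y$ output their sums. The sum at $Y$ is then $U-N_k$, and $Y$ indicates that it is zero.

If $V\leftrightarrow N_1$, let $N_1$ copy $U$. Otherwise let it copy $V$, which equals $U$ because $V'$ is then a proper descendant of $V$. The other $N_i$ copy their predecessors. Without intervention, $Y=1$. Every arm of $\mathbf Z$ fixes $N_k$ and has mean $1/d$. The last claim follows from Prop. 2.

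(b) On $\mathbf K\setminus\{Y\}$, keep only the directed edges that point into $\mathbf N$. Take as sources the variables of $\mathbf L\setminus\{Y\}$ and the variables of $\mathbf N$ with a bidirected neighbor in $\mathbf L$. Take $\mathbf N\cap pa(\mathbf L)$ as the targets.

As in (a), every loop contains the value nodes of a source-to-target path. Conversely, every such path extends to a loop with no further value nodes, because item 3 strongly connects the mechanism nodes of $\mathbf L$. Cuts are therefore exactly the vertex sets separating sources from targets. By Menger's theorem, there are $\tau$ loops with disjoint sets of value nodes. Apply Prop. 3 with all $q_j=d-1$. ∎

**Proof of Theorem 6.** Here $\mathbf L=\{Y\}$, so the price is finite for every $\mathbf W$. Each loop leaves $f_Y$ through a bidirected neighbor of $Y$ and returns along a directed path. By Menger's theorem, some set of $\nu$ variables other than $Y$ meets all such paths in $G$. Its intersection with $\mathbf K$ is a cut, so Prop. 2 gives the upper bound.

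For the lower bound, take $\nu$ disjoint paths. Let path $j$ copy a uniform confounder $U_j\in[d]$ shared by its first variable and $Y$. Let $Y$ indicate that every path delivers its own $U_j$. Then $\mu_\emptyset=1$, while every arm of $\mathbf Z$ has mean $d^{-\nu}$. ∎

## Appendix C Algorithmic characterization of the price

**Proof of Theorem 7.** If there is no loop, all the quantities are zero. Otherwise, linear programming duality gives a fractional cover of the loops that uses only value nodes and has weight $\tau^*$. The fractional optimum in step 3 is thus at most $\tau^*$, and the set found there has weight $O(\tau^*\log\tau^*\log\log\tau^*)$.

If this set contains only value nodes, it is a cut. Otherwise its weight is at least $n>|\mathbf N|$, so the cut $\mathbf N$ satisfies the same bound. Thm. 4 gives the other inequalities. ∎

**Proof of Theorem 8.** *POMISs.* Every other variable is an ancestor of $Y$. Without intervention, the territory contains $A$ and all $P_i$, hence all $B_i$, and hence all $Z_i$. After intervening on $\mathbf Z$, it is $\{Y,A,B_1,\dots,B_r\}$, whose outside parents are exactly $\mathbf Z$. So both sets are POMISs.

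*Upper bound.* Here $\mathbf N=\mathbf Z$. Apply (2) with $\mathbf S=\{A,B_1,\dots,B_r\}$, which need not be a cut. The blocks are $\{f_Y,f_A\}$ and the singletons $\{f_{B_i}\}$.

Fix $\mathbf s$ and $\mathbf u_0$. The first block has no input from $\mathbf N$, and its state determines $\mathbf p=(p_0,\dots,p_r)$. The state of $\{f_{B_i}\}$ determines $z_i$. The distribution of that state depends only on $\mathbf p$ and on $z_{\mathrm{in}(i)}$, the coordinates at the in-neighbors of $i$. Summing out the states gives

$$\Phi=\sum_{\mathbf p}\theta_0(\mathbf p)\sum_{z_1,\dots,z_r}\prod_{i=1}^r\theta_i(z_i\mid z_{\mathrm{in}(i)},\mathbf p)$$

for a distribution $\theta_0$ and conditional distributions $\theta_i$.

For fixed $\mathbf p$, draw a random map $g$ by sampling each entry $g_i(z_{\mathrm{in}(i)})$ independently from $\theta_i(\cdot\mid z_{\mathrm{in}(i)},\mathbf p)$. The inner sum is the expected number of fixed points of $g$. Hence $\Phi\le\mathrm{fix}_d(\Lambda)$. There are at most $d^{r+1}$ values of $\mathbf s$, which gives the bound.

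*Lower bound.* Let $g$ have $\mathrm{fix}_d(\Lambda)$ fixed points. Let $Z_i$, $P_i$ and $A$ copy their confounders $U_i$, $U_i'$ and $U_A$. Take $U_1',\dots,U_r'$ uniform on $[d-1]$ and the others uniform on $[d]$.

Let $B_i$ copy $P_i$ if $U_i=g_i(Z_{\mathrm{in}(i)})$, with the further requirement $A=P_0$ when $i=1$. Otherwise let $B_i=\bot$. Let $Y$ indicate that $U_A=U_0'$ and that $B_i=U_i'$ for all $i\in[r]$. Then

$$\mu_\emptyset=\mathrm{fix}_d(\Lambda)\,d^{-r-1},\qquad\mu_{\mathbf z}=d^{-r-2}(d-1)^{-r}\quad\text{for every }\mathbf z\in D(\mathbf Z).$$

Finally, products of codes are codes, so $\mathrm{fix}_{d^\ell}\ge(\mathrm{fix}_d)^\ell$. Applying the lower bound at $d^\ell$ and letting $\ell\to\infty$ gives $\kappa\ge r+1+\log_d\mathrm{fix}_d(\Lambda)$ for each $d$. The upper bound gives $\kappa\le r+1+\mathrm{gn}(\Lambda)$. ∎

A function $h$ on the subsets of $[m]$ is *almost entropic* if it is a limit of joint entropy functions of $m$ finite random variables. These functions form a closed convex cone [Yeung, 2008]. Yashfe [2025, Thm. 1] proved that no algorithm decides, given $m$ and an integer-valued $h$, whether $h$ is almost entropic.

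The next lemma puts this theorem in the form we need. It adapts known reductions from entropy functions to networks [Chan and Grant, 2008], and from networks to unicast problems and guessing games [Dougherty and Zeger, 2006, Riis, 2007]. We include a proof for completeness.

**Lemma 10.** *No algorithm decides, given a digraph $\Lambda$ and a set of $t$ vertices meeting all its cycles, whether $\mathrm{gn}(\Lambda)=t$.*

*Proof.* Let $h$ be integer-valued and put $k=h([m])$. We may assume $h(\emptyset)=0$, $k\ge1$ and $0\le h\le k$, since otherwise membership in the cone is immediately decided. We abbreviate $\{i\}$ to $i$.

A *bundle* of width $c$ is a set of $c$ vertices. One bundle *sees* another if there are arcs from every vertex of the second to every vertex of the first. Below, $I$ ranges over nonempty subsets of $[m]$, $p=(i,I)$ over pairs with $i\in I$, and $j$ over *tests* $1,\dots,J$.

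| Bundle | Width | Sees |
|---|---|---|
| $T_0$ | $k$ | $T_J$ |
| $X_I$ | $h(I)$ | $T_0$ |
| $C_p$ | $h(i)$ | $Q_p,\ X_i$ |
| $Q_p$ | $h(i)$ | $C_p,\ X_I$ |
| $E_j$ | $k$ | $T_{j-1},\ R_j$ |
| $T_j$ | $k$ | $E_j,\ R_j$ |
| $R_j$ | $h(I_j)$ | $E_j$ and the bundles in $\mathcal A_j$ |

There is one test for each $I$, with $\mathcal A_j=\{X_i:i\in I\}$ and $I_j=I$. There is also one for each $p=(i,I)$, with $\mathcal A_j=\{Q_p,C_p\}$ and $I_j=\{i\}$.

The bundles $T_0$, $Q=(Q_p)$ and $R=(R_j)$ meet all cycles, so they determine a codeword. Let $t$ be their total width; then $\mathrm{gn}(\Lambda)\le t$. We show that equality holds if and only if $h$ is almost entropic.

(Only if) Take codes whose sizes have base-$d$ logarithms tending to $t$, and put the uniform distribution on each. Along a subsequence, their base-$d$ entropy functions converge to an almost entropic function $H$. Under $H$, each bundle has entropy at most its width and is determined by what it sees. The total entropy is $t$, so $T_0$, the $Q_p$ and the $R_j$ are independent and have full entropy.

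The bundles $E_j,\mathcal A_j,R_{>j}$ determine $R_j$, then $T_j,\dots,T_J$, and then $T_0$. Hence

$$k+h(I_j)=H(T_0,R_j\mid Q,R_{>j})\le k+H(\mathcal A_j\mid Q).$$

The two kinds of test thus give $H(X_i:i\in I)\ge h(I)$ and $H(C_p\mid Q_p)\ge h(i)$. The latter implies

$$H(X_i\mid Q_p,C_p)=H(X_i\mid Q_p)-H(C_p\mid Q_p)\le0.$$

So $C_p$ and $X_I$ determine both $Q_p$ and $X_i$. Since $T_0$ determines $X_i$ and $X_I$,

$$h(i)\ge H(C_p)\ge H(Q_p,X_i\mid X_I)\ge H(X_i\mid X_I)+H(Q_p\mid T_0)=H(X_i\mid X_I)+h(i).$$

Thus $X_I$ determines every $X_i$ with $i\in I$, and $H(X_i:i\in I)\le h(I)$. Therefore $h$ is the restriction of $H$ to $X_1,\dots,X_m$, and is almost entropic.

(If) Fix $\varepsilon>0$. Choose finite random variables with rational probabilities whose base-2 joint entropies are within $\varepsilon$ of $h$. For a large suitable $\ell$, put $d=2^\ell$. Let $\Omega_0$ be the set of tuples $\omega=(\omega_1,\dots,\omega_m)$ of length-$\ell$ sequences with exactly this joint empirical distribution.

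By Stirling's formula, the projection of $\Omega_0$ to $I$ has between $d^{h(I)-2\varepsilon}$ and $d^{h(I)+2\varepsilon}$ elements. By symmetry, its fibers have equal size, which is at most $d^{k-h(I)+4\varepsilon}$.

For each $I$, split the projection into at most $\lceil d^{2\varepsilon}\rceil$ numbered parts of size at most $d^{h(I)}$. Split each fiber into at most $\lceil d^{4\varepsilon}\rceil$ numbered parts of size at most $d^{k-h(I)}$. Let $\Omega$ be a largest subset of $\Omega_0$ on which all part numbers are constant. Then $|\Omega|\ge d^{k-O(\varepsilon)}$, with an implied constant depending only on $m$.

On $\Omega$ we can choose labels $a_I\in\mathbb Z_d^{h(I)}$ and $b_I\in\mathbb Z_d^{k-h(I)}$ such that $a_I$ and $\omega_I$ determine each other, and $(a_I,b_I)$ determines $\omega$. For $\omega\in\Omega$ and arbitrary $Q,R$, set

$$T_0=\dots=T_J=a_{[m]},\qquad X_I=a_I,\qquad C_p=Q_p+a_i,\qquad E_j=(R_j+a_{I_j},\,b_{I_j}).$$

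Each bundle is determined by what it sees. For $Q_p$, this holds because $a_I$ determines $a_i$. For $R_j$, it holds because $\mathcal A_j$ determines $a_{I_j}$. For $T_j$, it holds because $E_j$ and $R_j$ determine $\omega$. The other cases are immediate. This code has $|\Omega|d^{t-k}\ge d^{t-O(\varepsilon)}$ words, so $\mathrm{gn}(\Lambda)=t$. ∎

**Proof of Corollary 9.** Take the digraph constructed in Lemma 10 and repeatedly delete vertices with no out-neighbor. This preserves its cycles and its guessing number, and leaves $r\ge1$ vertices. By Thm. 8, $\kappa=r+1+t$ if and only if $\mathrm{gn}(\Lambda)=t$. This proves the first claim.

The variables $A,B_1,\dots,B_r$, together with the $Z_i$ at the surviving vertices of the given set, form a cut. Hence $\kappa\le\tau\le r+1+t$. So $\kappa=r+1+t$ exactly when both $\kappa=\tau$ and $\tau=r+1+t$. Since $\tau$ is computable, the second claim follows. ∎
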